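# New sample or new PCR? Information inequalities for replication in DNA-based surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

DNA-based surveys are replicated in the field, by collecting several samples per site, and in the laboratory, by running several PCRs per sample. When all noise is normal, a PCR of a new sample is always at least as informative as a further PCR of an old one. We ask how far this principle extends. For a single species, we prove it for read counts at any sequencing depth, on any nested design with log-concave noise, in terms of Fisher information and Kullback–Leibler divergence. This includes the error-free negative binomial eDNAPlus model with any number of spike-ins. For continuous log reads, we show that the principle holds for the Rényi divergence of order $\alpha$ exactly when $\alpha\le1$. We then show that two stronger versions each characterise the normal distribution. New samples beat every sequential allocation of PCRs in every one-sided decision problem if and only if the field noise is normal. With several species and normal field noise of arbitrary covariance, the principle holds if and only if the laboratory noise is normal. It therefore fails for the multi-species eDNAPlus model on the log scale, although by at most a factor $1+1/r$ in Fisher information, where $r$ is the smallest negative binomial size parameter.

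*Keywords: comparison of experiments, environmental DNA, log-concavity, study design, total positivity*

## 1 Introduction

Metabarcoding surveys infer changes in the DNA biomass of a species from counts of sequencing reads. Noise enters when samples are collected (Stage 1) and again when they are amplified and sequenced (Stage 2). A survey must therefore choose the number of samples per site, $M$, and the number of PCRs per sample, $K$.

Diana et al. (2025) model both stages in their eDNAPlus framework. For a normal, error-free approximation, they find that the posterior variance of a change in log-biomass has the form $c_1/M+c_2/(MK)$. For a fixed total of $MK$ PCRs, it is then best to give each PCR its own sample. We call this the *upstream principle*, and ask whether it is a property of nested sampling or only of the normal approximation.

### 1.1 Replication and associated challenges

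PCRs of the same sample are positively dependent, which suggests that they are partly redundant. This is not a proof. Two noisy readings of one sample can resolve a feature of that sample which neither resolves alone, and so carry more than twice the information in one reading. Table 1 summarises when this can happen.

**Table 1.** Validity of the upstream principle.

| Setting | Criterion | Does the principle always hold? |
|---|---|---|
| One species, counts, log-concave noise | Fisher, Kullback–Leibler | Yes |
| One species, log reads, log-concave noise | Rényi, order $\alpha$ | If and only if $\alpha\le1$ |
| One species, log reads, sequential allocation | All one-sided decisions | If and only if Stage 1 noise is normal |
| Several species, log reads, normal Stage 1 noise | Rényi, order $\alpha<1$ | If and only if Stage 2 noise is normal |
| Detections with observation error | Rényi, any order | No, and the loss is unbounded |

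### 1.2 Existing approaches

The advice to prefer biological to technical replicates is usually justified by variance components (Blainey et al., 2014). For eDNA occupancy surveys, replication has been studied by simulation (Ficetola et al., 2015; Buxton et al., 2021).

Shaked and Tong (1990) compare experiments with common marginals and different degrees of positive dependence. For normal variables, Shaked and Tong (1992) show that such dependence reduces the information about a common mean, and Stępniak (1994) completes their result using the one-way random model. For a binary signal sent down a tree through symmetric channels, Evans et al. (2000) show that separating the paths from the root to the leaves increases information. Abbe and Boix-Adserà (2020) extend the resulting subadditivity to graphs, again with binary inputs and symmetric channels. Asymmetric channels behave differently (Mossel, 2001).

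We are not aware of corresponding results for general log-concave noise, for mixed Poisson counts or for sequential allocation. The superadditivity of Fisher information (Carlen, 1991) concerns a separate shift in each coordinate, whereas here all coordinates shift together.

### 1.3 Structure of the paper

Section 2 defines the models, Section 3 states the results and Section 4 discusses their limits. Proofs are given in the Supplementary material that follows Section 4.

## 2 Model

**Design.** A *nested design* is a finite rooted tree whose leaves $j=1,\dots,N$ are the PCRs. The root carries the unknown log-biomass $l$. The edges carry independent noise variables with known log-concave densities, which may differ between edges. Let $x_j$ be $l$ plus the sum of the noise along the path to leaf $j$.

**Data.** In the *count model*, $y_j\sim\mathrm{Pois}(e^{x_j})$ independently given $x$, and we assume $\mathbb E e^{x_j}<\infty$. In the *continuous model*, $y_j=x_j$, which describes log reads under deep sequencing.

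**Information.** For a set $A$ of leaves, let $p^A_l$ be the density of $y_A=(y_j)_{j\in A}$, and let $\dot\ell^A_l=\partial_l\log p_l^A$. We omit $A$ when it contains all the leaves. The Fisher information is $I(y_A)=\mathbb E_l(\dot\ell^A_l)^2$. For two values $a,b$ of $l$, the Rényi divergence of order $\alpha$ is

$$D_\alpha(y_A)=\frac{\log H^A}{\alpha-1},\qquad H^A=\int (p^A_a)^{1-\alpha}(p^A_b)^{\alpha},$$

and $D_1(y_A)=\mathbb E_b\log(p_b^A/p_a^A)$ is the Kullback–Leibler divergence.

### 2.1 Special cases

For one species at one site, the eDNAPlus model without false positives or negatives is

$$v_m\sim \mathrm N(l,\sigma^2),\qquad u_{mk}\sim \mathrm N(0,\sigma_u^2),\qquad y_{mk}\sim \mathrm{NB}\big(e^{\lambda+v_m+u_{mk}},r\big).\tag{1}$$

This is a count model on a tree of depth two. The second edge carries $\lambda+u_{mk}+\gamma_{mk}$, where $e^{\gamma_{mk}}\sim\mathrm{Gamma}(r,r)$. The density of $\gamma_{mk}$ is proportional to $\exp(r\gamma-re^\gamma)$, so this noise is log-concave. A site effect or an extraction step adds a level to the tree.

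Spike-ins are also covered. Their reads are independent across PCRs and have a distribution free of $l$. Given these reads, $u_{mk}$ still has a log-concave density, because the negative binomial likelihood is log-concave in its log mean. Both $I$ and $D_1$ are averages of their conditional versions, so Proposition 3.1(a) below remains true when each $y_j$ is accompanied by its spike-in reads.

## 3 Study design

### 3.1 Fixed designs

**Proposition 3.1.** *Consider any nested design. Let $c_A\ge0$ be weights on the non-empty sets of leaves, with $\sum_{A\ni j}c_A=1$ for every $j$.*

*(a) In the count model, for all $l$, $a$ and $b$,*
$$I(y)\le\sum_A c_A\,I(y_A),\qquad D_1(y)\le\sum_A c_A\,D_1(y_A).$$

*(b) In the continuous model, for all $a$, $b$ and $0<\alpha\le1$,*
$$D_\alpha(y)\le\sum_A c_A\,D_\alpha(y_A).$$

*(c) For every $\alpha>1$, each model has an instance with one sample and two PCRs in which $D_\alpha(y_1,y_2)>D_\alpha(y_1)+D_\alpha(y_2)$. For counts, the instance can be taken from model (1).*

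With weight one on each single leaf, the right-hand sides are the information in $N$ independent observations with the same marginals. This is the upstream principle.

For $K$ exchangeable PCRs of one sample, write $D(K)$ for any of the measures in (a) or (b). Giving weight $1/(K-1)$ to each set of size $K-1$ yields

$$\frac{D(K)}{K}\le\frac{D(K-1)}{K-1}.$$

Hence, for fixed $MK$, the total information $MD(K)$ is non-increasing in $K$. The orders $0<\alpha\le1$ determine the optimal error exponents for testing $a$ against $b$ from many repetitions of a design, so (b) also orders these exponents.

### 3.2 Sequential designs and the Brier score

A laboratory may decide which samples to run again after seeing its first results. We consider samples $v_m=l+\varepsilon_m$, where the $\varepsilon_m$ are independent with density $f$. The $j$-th of $N$ PCRs returns $y_j=v_{m_j}+\eta_j$, where the $\eta_j$ are independent with log-concave densities $g_j$. A *sequential design* chooses $m_j$ as a function of $y_1,\dots,y_{j-1}$. The *fresh design* takes $m_j=j$.

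A finite signed measure $\nu$ on $\mathbb R$ is *one-sided* if, for some $l^*\in[-\infty,\infty]$, it is non-positive below $l^*$ and non-negative above it. It represents a prior multiplied by the net gain from acting. The value of a design is

$$V(\nu)=\sup_{0\le\varphi\le1}\int\mathbb E_l\varphi(y)\,\nu(dl)=\int\Big(\int p_l(y)\,\nu(dl)\Big)^+dy .$$

**Proposition 3.2.**

*(a) If $f$ is normal, the fresh design maximises $V(\nu)$ among sequential designs, for every $N$, all log-concave $g_1,\dots,g_N$ and every one-sided $\nu$.*

*(b) Let $f$ be positive, continuously differentiable and log-concave. Suppose that the fresh design is optimal for $N=2$, all normal $g_1,g_2$ and all one-sided $\nu$ supported on two points. Then $f$ is normal.*

Part (a) applies to the criterion of Diana et al. (2025), the Brier score $(\bar p-1_G)^2$, where $\bar p$ is the posterior probability of an event $G$.

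**Corollary 3.3.** *Suppose that sites $i=1,\dots,n$ are surveyed independently given their log-biomasses $l_i$, each by its own sequential design with a fixed number of PCRs and normal Stage 1 noise. The prior expected Brier score is minimised by using the fresh design at every site, in each of the following cases.*

- *No covariate: the $l_i$ have arbitrary independent priors, and $G=\{l_1>l_2\}$.*
- *Regression: $l_i\sim\mathrm N(X_i\beta,\tau^2)$ independently given a scalar $\beta$ with an arbitrary prior, and $G=\{\beta>0\}$.*

Dominance in all two-point problems orders all Rényi divergences (Blackwell, 1953). By Proposition 3.1(c), therefore, Proposition 3.2(a) does not extend to counts.

### 3.3 Several species

Now let $y_k=l+\varepsilon+\eta_k\in\mathbb R^S$, with $S\ge2$, be the log reads from the $k$-th PCR of one sample. Here $\varepsilon\sim\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite, and the $\eta_k$ are independent copies of a vector $\eta$ with a positive log-concave density. In eDNAPlus,

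$$\eta^s=u+\gamma^s,\qquad u\sim\mathrm N(0,\sigma_u^2),\quad\sigma_u>0,\qquad e^{\gamma^s}\sim\mathrm{Gamma}(r_s,r_s),\tag{2}$$

with all terms independent and the pipeline effect $u$ shared between species.

**Proposition 3.4.** *Fix $0<\alpha<1$.*

*(a) The inequality $D_\alpha(y_1,y_2)\le2D_\alpha(y_1)$ holds for all $\Sigma$ and all $a,b\in\mathbb R^S$ if and only if $\eta$ is normal.*

*(b) Under (2), for any $a\ne b$ differing only in the first species, the inequality fails for some diagonal $\Sigma$.*

*(c) Under (2), the Fisher information matrix $I_K$ of $K$ PCRs satisfies, for all $S$, $K$ and $\Sigma$,*
$$I_K\preceq\Big(1+\frac1{\min_s r_s}\Big)K\,I_1 .$$

The failure in (b) arises because the other species have unknown but equal biomass in both PCRs of a sample. They therefore act as spike-ins for the difference between the two pipeline effects. Part (c) limits the gain in Fisher information to 1% at $r_s=100$, the value used in the simulations of Diana et al. (2025).

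### 3.4 Observation error

Observation error can have a much larger effect, as in the asymmetric channels of Mossel (2001). In the occupancy model of Griffin et al. (2020), a sample contains DNA with probability $\xi$. Each PCR is then positive with probability $p$ if DNA is present and $q$ if it is not, where $0<q<p<1$.

The results of $K$ PCRs have distribution $Q^K+\xi(P^K-Q^K)$, where $P$ and $Q$ are the two Bernoulli distributions. Put $\chi=(p-q)^2/\{q(1-q)\}$. For two distinct values $\xi_0,\xi_1\to0$, a second-order expansion gives $D_\alpha(K)\sim\frac\alpha2(\xi_1-\xi_0)^2\{(1+\chi)^K-1\}$. Hence

$$\frac{D_\alpha(K)}{K D_\alpha(1)}\to\frac{(1+\chi)^K-1}{K\chi},$$

which is unbounded in $K$. At $p=0.95$, $q=0.05$ and $K=2$, it is about $9.5$.

## 4 Discussion

For one species without observation error, the upstream principle needs only log-concavity, and in terms of Fisher information and Kullback–Leibler divergence it holds for the exact read counts. The lognormal collection noise of eDNAPlus gives more: on the log scale, no rule for choosing samples to run again can improve a one-sided decision. For rare species subject to false positives, on the other hand, a further PCR can be worth much more than a new sample, even if samples are free.

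Costs can be included. If a sample costs $C_1$ and a PCR costs $C_2$, then $D(K)\le KD(1)$ shows that $K=1$ attains at least a fraction $C_2/(C_1+C_2)$ of the best information per unit cost.

Like the normal calculation that they extend, our results treat the noise distributions as known. Some PCR replication is still needed to separate the noise of the two stages. We have not been able to decide whether Proposition 3.1(b) holds in the count model for $\alpha<1$, although expansion (5) below has the required sign at low depth.

## Supplementary material: proof of study design results

### S.1 Lemmas

Throughout, "increasing" means non-decreasing in each coordinate. A function $p\ge0$ is MTP$_2$ if $p(z)p(z')\le p(z\wedge z')p(z\vee z')$ for all $z,z'$. We use two facts from Karlin and Rinott (1980).

- **(T1)** Products and positive powers of MTP$_2$ functions are MTP$_2$. So is the result of summing or integrating out some arguments.
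- **(T2)** If $p(s,z)$ is positive and MTP$_2$, the distribution with density proportional to $p(s,\cdot)$ is stochastically increasing in the vector $s$. Under this distribution, increasing functions have non-negative covariance.

For $0<\alpha<1$, Hölder's inequality shows that replacing $p_b$ by a density $p'$ changes $H$ by at most $\|p_b-p'\|_1^\alpha$, and similarly for $p_a$. Thus $H$ is uniformly continuous in total variation.

**Lemma S1.** *In both models of Section 2, $(l,y_A)\mapsto p_l^A(y_A)$ is MTP$_2$.*

*Proof.* If $f$ is log-concave, then $f(x-x')$ is MTP$_2$ in $(x,x')$. The Poisson kernel $\exp(xy-e^x)/y!$ is MTP$_2$ in $(x,y)$. The joint density of all nodes and observations is a product of such factors, so (T1) applies. ∎

Call a continuous model *regular* if each edge density is $e^{-\Phi}$, with $\Phi$ smooth and $\Phi''$ between two positive constants. Every log-concave density is an $L^1$ limit of such densities: convolve with a narrow normal density, multiply by a wide one and normalise.

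In a regular model, the negative log density $J$ of all the nodes below the root has Hessian between two positive multiples of the identity. The same is true of $-\log p_l^A$. The lower bound follows from Prékopa (1973), and the upper bound from the identity
$$-\nabla^2\log p_l^A=\mathbb E(\nabla_A^2J\mid y_A)-\mathrm{Cov}(\nabla_AJ\mid y_A).$$
Hence $p_l^A$ has normal tails and $\nabla\log p^A_l$ is Lipschitz. This justifies the differentiations under the integral sign below.

**Lemma S2.** *In a regular model, let $0<\alpha<1$ and $q^A_{a,b}=(p_a^A)^{1-\alpha}(p_b^A)^\alpha/H^A$. If $h(y_A)$ is bounded and has a bounded continuous gradient, then under $q^A_{a,b}$,*
$$-\alpha\,\mathrm{Cov}(\dot\ell_b^A,h)\le\mathbb E\sum_{j\in A}(\partial_jh)^- .$$

*Proof.* Use the Knothe–Rosenblatt construction to generate $Z(a,b)\sim q^A_{a,b}$: draw one coordinate at a time, by applying its conditional quantile function to a uniform variable, and use the same uniform variables for all $(a,b)$.

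By Lemma S1 and (T1), $(p_a^A)^{1-\alpha}(p_b^A)^\alpha$ is MTP$_2$ in $(a,b,y_A)$. By (T1) and (T2), each conditional quantile increases with $a$, $b$ and the earlier coordinates. By induction, $Z(a,b)$ increases with $(a,b)$.

Since $l$ is a location parameter, $Z(a+\delta,b+\delta)=Z(a,b)+\delta\mathbf 1$. For $\delta>0$ it follows that
$$Z(a,b)\le Z(a,b+\delta)\le Z(a,b)+\delta\mathbf 1 .$$
The mean value theorem now gives
$$\frac{h(Z(a,b))-h(Z(a,b+\delta))}{\delta}\le\sum_{j\in A}\ \sup_{0\le t\le\delta\mathbf 1}(\partial_jh)^-(Z(a,b)+t).$$
Take expectations and let $\delta\downarrow0$. For fixed $h$, the derivative of $\mathbb Eh(Z(a,b))$ in $b$ is $\alpha\,\mathrm{Cov}(\dot\ell^A_b,h)$, which gives the result. ∎

The next lemma is a comparison of the type introduced by Lehmann (1988). Write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density.

**Lemma S3.** *Let $L$ be bounded and log-concave, and not almost everywhere zero. Let $\mathcal E_L$ be the experiment of observing $v+\eta$, where $v$ has density $\mu_l(v)\propto\phi_\sigma(v-l)L(v)$ and $\eta$ is independent of $v$ with a log-concave density. For every one-sided $\nu$, the value of $\mathcal E_L$ is at most that of $\mathcal E_1$.*

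*Proof.* If $l^*$ is infinite, a constant test is optimal, so let $l^*$ be finite. By (T1), $\mathcal E_L$ has a monotone likelihood ratio. It therefore suffices to consider tests of the form $1\{v+\eta>t\}$ (Karlin and Rubin, 1956).

Such a test has power $\pi(l)=\int\rho\,\mu_l$, where $\rho(v)=\mathbb P(v+\eta>t)$ is increasing. The $\mu_l$ are mutually absolutely continuous. So if $\pi$ ever equals $0$ or $1$, it is constant and is matched by a constant test.

Otherwise, let $\varepsilon\sim\mathrm N(0,\sigma^2)$ and $\Psi(c)=\mathbb E\rho(c+\varepsilon)$. The function $\Psi$ is smooth, with positive derivative and range $(0,1)$. Define $c(l)$ by $\Psi(c(l))=\pi(l)$. We claim that $c'(l)\le1$.

Fix $l$ and write $c=c(l)$. The ratio $\mu_l/\phi_\sigma$ is log-concave, so the increasing map $T$ with $T(\varepsilon)\sim\mu_l$ is 1-Lipschitz (Caffarelli, 2000). Thus $z-T(z)$ is increasing, and
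$$\sigma^2\pi'(l)=\mathrm{Cov}\{T(\varepsilon),\rho(T(\varepsilon))\}\le\mathbb E\{\varepsilon\,\rho(T(\varepsilon))\}.$$
For the same reason, $\rho(c+z)-\rho(T(z))$ changes sign at most once, from negative to positive. It has mean zero under $\phi_\sigma$, so its covariance with $z$ is non-negative. Therefore
$$\sigma^2\pi'(l)\le\mathbb E\{\varepsilon\,\rho(c+\varepsilon)\}=\sigma^2\Psi'(c),$$
which proves the claim.

In $\mathcal E_1$, the test $1\{v+\eta+c(l^*)-l^*>t\}$ has power $\Psi(c(l^*)+l-l^*)$. By the claim, this is at least $\pi(l)$ for $l\ge l^*$ and at most $\pi(l)$ for $l\le l^*$. Its integral against $\nu$ is therefore at least that of $\pi$. ∎

**Lemma S4.** *In the setting of Section 3.3, write $\eta=(\eta',\eta'')\in\mathbb R\times\mathbb R^{S-1}$. Let $b-a=(\Delta,0)$, $0<\alpha<1$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\sigma_2^2,\dots,\sigma_2^2)$. Let $P_{x_1,x_2}$ be the distribution of $d=\eta_1''-\eta_2''$ given $(\eta_1',\eta_2')=(x_1,x_2)$. If $P_{x_1+\Delta,x_2+\Delta}\ne P_{x_1,x_2}$ for some $x_1,x_2$, then $D_\alpha(y_1,y_2)>2D_\alpha(y_1)$ for $\sigma_1$ small and $\sigma_2$ large.*

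*Proof.* Put $z_k=l'+\eta_k'$, and let $\sigma_1\to0$ and $\sigma_2\to\infty$. The total variation distance between the distributions of $y_1$ and $(z_1,\varepsilon'')$ tends to zero. Hence
$$2D_\alpha(y_1)\to2D_\alpha(z_1)=D_\alpha(z_1,z_2).$$
The statistic $(y_1',y_2',y_1''-y_2'')$ converges in total variation to $(z_1,z_2,d)$. By data processing,
$$\liminf D_\alpha(y_1,y_2)\ge D_\alpha(z_1,z_2,d).$$

A positive log-concave density is continuous and has an exponentially decaying envelope. So $P_{x_1,x_2}$ is continuous in $(x_1,x_2)$, in total variation and in its moments. The conditional distributions of $d$ given $(z_1,z_2)$ under $a$ and $b$ therefore differ on a non-empty open set. Hölder's inequality, which is strict there, gives $D_\alpha(z_1,z_2,d)>D_\alpha(z_1,z_2)$. ∎

### S.2 Proof of Proposition 3.1

**Part (a).** Put $w_j=e^{x_j}$, and let $\mathbf e_j$ be the $j$-th unit vector. Differentiating the Poisson mixture in $l$ gives $\dot\ell_l^A=\sum_{j\in A}s^A_{j,l}$, where
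$$s^A_{j,l}=\mathbb E_l(y_j-w_j\mid y_A)=y_j-(y_j+1)\frac{p^A_l(y_A+\mathbf e_j)}{p^A_l(y_A)} .$$
By Lemma S1, $s_{j,l}$ is decreasing in $y_k$ for every $k\neq j$, and $\dot\ell_l$ is increasing in $y$. For $j\in A$, the tower property gives
$$\mathbb E_l(s_{j,l}\mid y_A)=s^A_{j,l},\qquad\mathbb E_l(\dot\ell_l\mid y_A)=\dot\ell^A_l .$$
All these variables are square integrable under $l$, since $\mathbb E_l(y_j-w_j)^2=\mathbb E_lw_j<\infty$.

We write each information measure for $y_A$ as $\sum_{j\in A}d_j^A$, with $d_j\le d_j^A$. This suffices, because then
$$\sum_jd_j=\sum_Ac_A\sum_{j\in A}d_j\le\sum_Ac_A\sum_{j\in A}d^A_j.$$

For Fisher information, take $d_j^A=\mathbb E_l(\dot\ell_l^As^A_{j,l})$. By (T2),
$$d_j-d_j^A=\mathbb E_l\,\mathrm{Cov}_l(\dot\ell_l,s_{j,l}\mid y_A)\le0 .$$

For $D_1$, take $d_j^A=\int_a^b\mathbb E_bs^A_{j,l}\,dl$. Since $s_{j,l}^A\le y_j$, Tonelli's theorem shows that these terms sum to $D_1(y_A)$. If $a<l<b$, then (T2) gives
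$$\mathbb E_b(s_{j,l}\mid y_A)\le\mathbb E_l(s_{j,l}\mid y_A)=s^A_{j,l},$$
so $d_j\le d_j^A$. If $b<a$, both this inequality and the orientation of the integral are reversed, with the same conclusion.

**Part (b).** Since $D_\alpha\to D_1$ as $\alpha\uparrow1$ (van Erven and Harremoës, 2014), we may take $\alpha<1$. The claim is then $H\ge\prod_A(H^A)^{c_A}$. By continuity we may assume that the model is regular. Replacing $(a,b,\alpha)$ by $(b,a,1-\alpha)$ if necessary, we may also assume $a<b$.

Fix $a$, and put $F^A(b)=-\log H^A$ and $q^A=q^A_{a,b}$. In a location model, $\dot\ell^A_b=-\sum_{j\in A}\partial_j\log p_b^A$. Therefore
$$(F^A)'(b)=-\alpha\,\mathbb E_{q^A}\dot\ell^A_b,\qquad F'(b)=\sum_j\kappa_j,\quad\text{where }\kappa_j=\alpha\,\mathbb E_q\,\partial_j\log p_b .$$
We show that, for every $A$ and every $b>a$,
$$\sum_{j\in A}\kappa_j\le(F^A)'(b).\tag{3}$$
Multiplying by $c_A$, summing over $A$ and integrating from $a$, where every $F^A$ vanishes, then proves the claim.

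The difficulty is that the $y_A$-marginal of $q$ is not $q^A$. Write this marginal as $hq^A$. Then $\mathbb E_{q^A}h=1$, and $h\le H^A/H$ by Hölder's inequality. For $j\in A$, define
$$U_j=\partial_j\log p_b^A-\mathbb E_q(\partial_j\log p_b\mid y_A),\qquad W_j=\mathbb E_q(\partial_j\log p_a\mid y_A)-\partial_j\log p_a^A .$$

Both are non-negative. To see this, note that $\partial_j\log p_l^A=\mathbb E_l(\partial_j\log p_l\mid y_A)$, and that $\partial_j\log p_l$ is increasing in $y_{A^c}$ by Lemma S1. By (T2), the conditional distributions of $y_{A^c}$ given $y_A$ under $p_a=q_{a,a}$, $q=q_{a,b}$ and $p_b=q_{b,b}$ increase stochastically in that order.

Differentiating the marginal of $q$ gives
$$\partial_jh=h\{(1-\alpha)W_j-\alpha U_j\},\qquad\text{so}\qquad(\partial_jh)^-\le\alpha hU_j.\tag{4}$$
Moreover,
$$U_j+W_j=\partial_j\log(p_b^A/p_a^A)-\mathbb E_q\{\partial_j\log(p_b/p_a)\mid y_A\}$$
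is bounded, because the gradients of the log densities are Lipschitz. Hence $\nabla h$ is bounded, and Lemma S2 applies to $h$.

By the definition of $U_j$,
$$\sum_{j\in A}\kappa_j=-\alpha\,\mathbb E_{q^A}\Big\{h\Big(\dot\ell^A_b+\sum_{j\in A}U_j\Big)\Big\}.$$
Consequently,
$$\sum_{j\in A}\kappa_j-(F^A)'(b)=-\alpha\,\mathrm{Cov}_{q^A}(\dot\ell_b^A,h)-\alpha\,\mathbb E_{q^A}\sum_{j\in A}hU_j\le\mathbb E_{q^A}\sum_{j\in A}\{(\partial_jh)^--\alpha hU_j\}.$$
The right-hand side is non-positive by (4), which proves (3).

**Part (c), continuous model.** Let the sample noise be exponential with rate $t$, and let the PCR noise be minus a standard exponential. With $K$ PCRs, $\max_ky_k$ is sufficient and has density
$$\frac{tK}{t+K}\min\{e^{K(y-l)},e^{-t(y-l)}\}.$$
Take $a=1$, $b=0$ and $z=(\alpha-1)K$. Integrating over $y<0$, $0<y<1$ and $y>1$ gives, as $t\to0$,
$$H=\frac{te^{z}}K+\frac{t(e^z-1)}z+\Big(1-\frac tK-\alpha t\Big)+O(t^2).$$
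Hence
$$\frac{D_\alpha(K)}K=\alpha t\,\frac{e^z-1-z}{z^2}+O(t^2).$$
The leading term is strictly increasing in $K$, so $D_\alpha(2)>2D_\alpha(1)$ for small $t$.

**Part (c), count model.** In model (1), let $t=e^\lambda\to0$. Let $\mu_l$, which is of order $t$, be the mean number of reads per PCR. Put $\mu=\mu_a^{1-\alpha}\mu_b^\alpha$ and $\omega=e^{\sigma^2}-1>0$. We compare two PCRs of one sample (shared) with one PCR of each of two samples (fresh).

The marginals agree, while $\mathbb E_lw_1w_2$ is larger by $\omega\mu_l^2$ in the shared design. Up to $O(t^3)$, sharing therefore adds $\omega\mu_l^2$ to the probabilities of $(0,0)$ and $(1,1)$, subtracts it from those of $(1,0)$ and $(0,1)$, and leaves those of $(2,0)$ and $(0,2)$ unchanged.

The remaining outcomes contribute $O(t^3)$ to $H$ in either design. Indeed, let $\Lambda$ be the likelihood ratio of $b$ to $a$ for the normal variables $v_m$. By Jensen's inequality, their contribution is at most
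$$\mathbb E_a[\Lambda^\alpha1\{y_1+y_2\ge3\}]\le\mathbb E_a[\Lambda^\alpha(w_1+w_2)^3]=O(t^3).$$

Collecting terms gives
$$H_{\rm shared}-H_{\rm fresh}=\omega\{\alpha(\mu-\mu_b)^2+(1-\alpha)(\mu-\mu_a)^2\}+O(t^3).\tag{5}$$
For $\alpha>1$, the ratios $\mu_a/\mu$ and $\mu_b/\mu$ do not depend on $t$ and tend to zero as $b-a\to\infty$. We can therefore fix $a$ and $b$ so that the bracket exceeds $\mu^2/2$. Then (5) is positive for small $t$. ∎

### S.3 Proofs of Proposition 3.2 and Corollary 3.3

**Part (a).** Given a sequential design, let $\mathcal D_n$ follow it for the first $n$ PCRs and use a new sample for each later PCR. Thus $\mathcal D_N$ is the given design and $\mathcal D_0$ is the fresh design.

The vector $z=(y_j)_{j\ne n}$ has the same density $p_l(z)$ under $\mathcal D_n$ and $\mathcal D_{n-1}$. Given $z$, the observation $y_n$ comes from $\mathcal E_1$ under $\mathcal D_{n-1}$. Under $\mathcal D_n$ it comes from $\mathcal E_L$, with
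$$L(v)=\prod_{j<n:\ m_j=m_n}g_j(y_j-v).$$
The value of either design is the integral over $z$ of the value of this conditional experiment at $p_l(z)\nu(dl)$. This measure is one-sided, so by Lemma S3 the value of $\mathcal D_n$ is at most that of $\mathcal D_{n-1}$. Iterating from $n=N$ to $n=1$ proves the claim.

**Part (b).** Let $g_1=\phi_s$ and $g_2=\phi_\delta$. Let $\nu$ have mass $1$ at $b>0$ and mass $-\omega<0$ at $0$. One sequential design repeats the first sample exactly when this has the larger conditional value given $y_1$. By assumption, this happens only for a null set of $y_1$. The conditional values are continuous in $y_1$, so it never happens.

Since $\omega>0$ is arbitrary, it follows that, for all $y_1$ and $\omega$,
$$\int(\mu_b*g_2-\omega\,\mu_0*g_2)^+\le\int\{f(\cdot-b)*g_2-\omega\,f*g_2\}^+,$$
where now $\mu_l(v)\propto f(v-l)\phi_s(y_1-v)$.

A log-concave density has exponential tails, so $f_t(x)\propto e^{tx}f(x)$ defines a density for small $|t|$. Put $y_1=ts^2$, and let $s\to\infty$ and $\delta\to0$. Then $\mu_l\to f_t(\cdot-l)$ in $L^1$, so
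$$\int\{f_t(\cdot-b)-\omega f_t\}^+\le\int\{f(\cdot-b)-\omega f\}^+ .$$

By the Neyman–Pearson lemma, the greatest power at size $\pi$ is $\inf_{\omega>0}\{\omega\pi+\int(p_b-\omega p_0)^+\}$. In a log-concave location family it is attained by a threshold test. Let $\bar F_t$ be the survival function of $f_t$. Fix $x$, and define $x_t$ by $\bar F_t(x_t)=\bar F_0(x)$. We obtain $\bar F_t(x_t-b)\le\bar F_0(x-b)$, and letting $b\downarrow0$ gives
$$f_t(x_t)\le f(x).$$

Equality holds at $t=0$, so the derivative of $\log f_t(x_t)$ vanishes there. Let $\bar x$ be the mean of $f$, and put $R(x)=\int_x^\infty(z-\bar x)f(z)\,dz>0$. At $t=0$ we have $\partial_tx_t=R(x)/f(x)$. Hence, for every $x$,
$$x-\bar x+\frac{f'(x)R(x)}{f(x)^2}=0 .$$
Since $R'=-(x-\bar x)f$, this says that $(R/f)'=0$. Writing $R=\sigma^2f$ gives $f'/f=-(x-\bar x)/\sigma^2$, so $f$ is normal. ∎

**Corollary 3.3.** We have
$$\mathbb E(\bar p-1_G)^2=\mathbb P(G)-2\int_0^1\mathbb E(\bar p-t)^+dt,\qquad\mathbb E(\bar p-t)^+=\sup_{0\le\varphi\le1}\mathbb E\{\varphi\,(1_G-t)\},$$
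where $\varphi$ ranges over functions of the data. Fix a site $i$ and condition on the data $Z$ from the other sites. The conditional supremum is the value of the design at site $i$ for
$$\nu(dl)=\{\mathbb P(G\mid l_i=l,Z)-t\}\,\mathbb P(l_i\in dl\mid Z).$$

The probability $\mathbb P(G\mid l_i=l,Z)$ is monotone in $l$. In the no covariate case, this follows from independence. In the regression case, it follows because the posterior of $\beta$ is proportional to $\phi_\tau(l-X_i\beta)\,\mathbb P(d\beta\mid Z)$, which has a monotone likelihood ratio in $l$.

So either $\nu$ or $-\nu$ is one-sided. Since $V(\nu)=V(-\nu)+\nu(\mathbb R)$, Proposition 3.2(a) applies in both cases. Switching the sites to the fresh design one at a time proves the result. ∎

### S.4 Proof of Proposition 3.4

**Part (a).** If $\eta$ is normal with covariance $\Omega$, then $K$ PCRs have divergence
$$\tfrac\alpha2(b-a)^T(\Sigma+\Omega/K)^{-1}(b-a),$$
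and the inequality follows.

Conversely, suppose that the inequality always holds. This assumption is invariant under invertible affine maps, so we may give $\eta$ mean zero and identity covariance. Take any orthonormal coordinates. By Lemma S4, $P_{x_1,x_2}$ is invariant under all common shifts of $x_1$ and $x_2$.

Let $m(x)$ and $C(x)$ be the mean and covariance of $\eta''$ given $\eta'=x$. Both are continuous. Invariance of $m(x_1)-m(x_2)$ makes $m$ affine. Hence $m=0$, because $\eta''$ is centred and uncorrelated with $\eta'$. Invariance of $C(x_1)+C(x_2)$ makes $C$ constant, and so equal to the identity.

We finish with a classical argument (compare Kelker, 1970). Let $\Gamma$ be the characteristic function of $\eta$. For all orthogonal unit vectors $\theta,\theta'$ and all $t$, we have shown that
$$\partial_{\theta'}\Gamma(t\theta)=0,\qquad\partial^2_{\theta'}\Gamma(t\theta)=-\Gamma(t\theta).$$
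Spheres are connected for $S\ge2$, so the first identity gives $\Gamma(z)=\Gamma_0(|z|)$. The second then reads $\Gamma_0'(t)/t=-\Gamma_0(t)$. Hence $\Gamma_0(t)=e^{-t^2/2}$, and $\eta$ is normal.

**Part (b).** Let $g$ be the density of $\eta^1=u+\gamma^1$. Each coordinate of the mean of $P_{x_1,x_2}$ equals $m(x_1)-m(x_2)$, where
$$m(x)=\mathbb E(u\mid\eta^1=x)=-\sigma_u^2(\log g)'(x).$$
The function $m$ is increasing because $g$ is log-concave, and it is not constant because $g$ is integrable. It is also bounded below, since
$$(\log g)'(x)=\mathbb E(r_1-r_1e^{\gamma^1}\mid\eta^1=x)\le r_1.$$

Suppose that $m(x+\Delta)-m(x)$ were constant in $x$. The lower bound would force this constant to be zero. Then $m$ would be increasing and periodic, hence constant, which is a contradiction. So the hypothesis of Lemma S4 holds, and the inequality fails.

**Part (c).** Put $\Omega=\sigma_u^2\mathbf 1\mathbf 1^T+\mathrm{diag}(1/r_s)$ and $\kappa=1+1/\min_sr_s$. The variance of $\gamma^s$ is $\sum_{n\ge0}(r_s+n)^{-2}\le r_s^{-1}+r_s^{-2}$. Hence $\mathrm{Cov}(y_1)\preceq\kappa(\Sigma+\Omega)$, and the Cramér–Rao inequality gives
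$$(\Sigma+\Omega)^{-1}\preceq\kappa I_1.$$

To bound $I_K$, we use the data processing argument of Zamir (1998). Given $h\in\mathbb R^S$, put $z=(\Sigma+\Omega/K)^{-1}h$. Shifting $l$ by $h$ has the same effect on the data as shifting $\varepsilon$ by $\Sigma z$, each $u_k$ by $\sigma_u^2\mathbf 1^Tz/K$ and each $\gamma_k^s$ by $z_s/(Kr_s)$.

The location Fisher information of $\gamma^s$ is $r_s$. The latent variables therefore carry information $z^T(\Sigma+\Omega/K)z$ in this direction, and the data carry no more. Thus $h^TI_Kh\le h^T(\Sigma+\Omega/K)^{-1}h$ for every $h$, and
$$I_K\preceq(\Sigma+\Omega/K)^{-1}\preceq K(\Sigma+\Omega)^{-1}\preceq\kappa KI_1 .\qquad∎$$
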